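# On finding a stable maximum edge biclique in a bipartite graph: a seed-and-reweight approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The BSC algorithm of Shaham, Yu and Li is proposed for the maximum edge biclique problem but analysed for a different objective. The analysis rests on one property of the optimum: every outside column is adjacent to at most a $\gamma$-fraction of its rows. We call such a biclique *$\gamma$-stable*, and ask what it costs to find a maximum edge biclique that has this property.

For fixed $\gamma<1$ we give a Monte Carlo algorithm with expected run-time $d^{\frac14\log_{1/\gamma}d+O(1)}\,\mathrm{poly}(m,n)$ on $m\times n$ graphs, where $d\le\min(m,n)$ is the smaller of the two sides' maximum degrees. If the biclique holds an $\alpha$-fraction of the rows and a $\beta$-fraction of the columns, then $O(\alpha^{-\log_{1/\gamma}(1/\beta)-O(1)})$ near-linear trials suffice, whatever the size of the graph. The same expressions bound the number of such bicliques. When $1/\gamma$ is a prime power, their leading terms are attained, and lowering the constant $\frac14$ in the run-time would beat exhaustive search exponentially for MAX-SAT with unbounded clause width.

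**Keywords**—*Maximum edge biclique; Discriminating set; Stability; Multiplicative weights; Quasi-polynomial time*

## 1 Introduction.

A table of documents against words is a bipartite graph, and a group of documents with a shared vocabulary is a biclique. Finding the biclique with the most edges is NP-hard [10]. Shaham, Yu and Li [13] attack the problem with their BSC algorithm. It draws a random seed of rows, takes the columns common to the seed, and then takes the rows common to those columns.

Their experiments concern the number of edges $|I||J|$, whereas their theorems concern the rank $|I|(1/\gamma)^{|J|}$. Their bound on the seed size uses only the following property of the optimum (their Lemma 3.1).

**DEFINITION 1.** *Let $G=(U\cup V,E)$ have $m$ rows $U$ and $n\ge2$ columns $V$, with $E\ne\emptyset$. A biclique is a pair $(I,J)$ of nonempty sets with $I\times J\subseteq E$. For $0<\gamma<1$, it is $\gamma$-stable if every column $j\notin J$ has at most $\gamma|I|$ neighbours in $I$.*

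Nothing is assumed about the rows outside $I$. As an example, a biclique planted in a random graph of density $\rho<\gamma$ is $\gamma$-stable with probability at least $1-ne^{-2(\gamma-\rho)^2|I|}$, by Hoeffding's inequality.

This suggests a question that joins the two halves of [13]: *how hard is it to find a maximum edge biclique that is stable?* Put $\lambda=1/\gamma$, and suppose $|I|\ge\alpha m$ and $|J|\ge\beta n$. The analysis in [13] gives seeds of about $\log_\lambda n$ rows and about $\alpha^{-\log_\lambda n}$ iterations, which is $m^{\log_\lambda n}$ in the worst case. Their Experiment II, however, fits a seed size that does not depend on $n$. We show that seeds of such a size suffice once a repair phase is added. For fixed $\gamma$ we prove the following.

1. Seeds of $\log_\lambda(1/\beta)+O(1)$ rows and $O(\alpha^{-\log_\lambda(1/\beta)-O(1)})$ trials suffice (Theorem 3.2). The run-time is near-linear when $\alpha$ and $\beta$ are both constant, and polynomial when either is. BSC can need superpolynomial time at $\beta=1/2$ (Proposition 4.1).
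2. With no density assumption, the expected time is $d^{\frac14\log_\lambda d+O(1)}\mathrm{poly}(m,n)$, where $d$ is the smaller of the two sides' maximum degrees (Theorem 3.3).
3. The same expressions bound the number of stable maximum edge bicliques (Corollary 3.1). For prime powers $\lambda$, their leading terms are attained (Theorem 4.1).
4. For prime powers $\lambda$, improving the constant $\frac14$ in the run-time would give an exponentially faster MAX-SAT algorithm (Theorem 4.2). Under the Almost-Exponential Time Hypothesis, polynomial time cannot even approximately match the largest stable biclique (Theorem 4.3).

Section 2 describes earlier work. Section 3 presents and analyses the algorithm, Section 4 constructs the hard instances, and Section 5 lists what remains open.

## 2 Related Work.

The closest work is of three kinds: (i) sampling for bicliques; (ii) communities with a gap; and (iii) quasi-polynomial lower bounds.

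In the first kind, Procopiuc et al. [11] introduced the discriminating sets on which [13] builds. Mishra, Ron and Swaminathan [9] use sampling to approximate a large maximum edge biclique, but their output may have missing edges.

In the second, Arora et al. [3] and Balcan et al. [4] study vertex sets to which every outsider is noticeably less attached than the members are. Arora et al. list these in time $n^{O(\log n)}$. Under further assumptions they use a sample whose size is independent of $n$, followed by a degree threshold. We borrow this outline. Their clean-up step uses the gap at *every* outside vertex, which for a biclique would require stability on both sides. With stability on one side the conclusion fails for general bicliques (Remark 3). We recover it from edge-maximality, using iterative reweighting in the manner of Clarkson [5].

In the third, Rubinstein [12] reduces 3SAT to finding communities with a gap, encoding an assignment by the rows and columns of a bivariate polynomial. Our exact reduction has a similar shape. It uses bilinear forms, which preserve the leading constant and make the encoded bicliques edge-maximum. Our approximation bound combines the partial-assignment graphs used by Manurangsi [8] with the Aaronson–Wigderson protocol [1], which Abboud, Rubinstein and Williams [2] brought to hardness of approximation.

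The Exponential Time Hypothesis was refuted by OpenAI in 2026 (see [8]), so we use neither it nor its strong form. Theorem 4.2 is stated as a reduction. Our only hypothesis is **Almost-ETH** [8]: for every $\eta>0$, no deterministic algorithm decides 3SAT on $N$ variables in time $O(2^{N^{1-\eta}})$.

## 3 Finding a Stable Maximum Biclique.

Let $X$ be the adjacency matrix, and let $\Gamma(S)$ be the set of common neighbours of a set $S$. Let $\Delta_U$ and $\Delta_V$ be the largest row and column degrees, and let $d=\min(\Delta_U,\Delta_V)$. Logarithms without a base are binary, and hidden constants may depend on $\gamma$. Set

$$\delta=\frac{1-\gamma}{4},\qquad s_0=\Big\lceil\log\frac{8}{1-\gamma}\Big\rceil,\qquad c_\gamma=2+\frac{3s_0+1}{\log\lambda}+\frac6{1-\gamma}.$$

Note that $s_0\ge4$ and $2^{1-s_0}\le\delta<1/4$.

**3.1 The RBS Algorithm.** Algorithm 1 is one trial of *Reweighted Biclique Search* (RBS). We write $w(R)$ for the total weight of the rows in $R$.

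```
Algorithm 1: one trial of RBS.
Input:  X, a nonempty pool of rows R, a seed size k.
Output: at most two bicliques (a pair with an empty side is discarded).

 1: // Seeding phase
 2: draw k rows of R independently and uniformly; call their set P;
 3: C ← Γ(P);  c ← |C|;  if c = 0 then stop;
 4: // Reweighting phase
 5: s ← s0;  w_i ← 1 for all i in R;
 6: while c/8^s ≥ 1 do
 7:    delete from R every row with more than c/8^s zeros in C;
 8:    H ← columns of C whose zeros in R weigh more than w(R)/4^s;
 9:    with probability 1/2^s:                              // reweight
10:       draw j in C uniformly;
          multiply w_i by 2^s for every i in R with X_ij = 0;
11:    otherwise:                                           // advance
12:       C ← C \ H;  s ← s + 1;
13: // Completion phase
14: I1 ← Γ(C);  J2 ← columns of V with at most δ|I1| zeros in I1;
15: return (I1, C) and (Γ(J2), J2);
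```

For a target biclique $(I,J)$, the three phases have these roles.

- (i) Seeding finds a superset $C$ of $J$ with a small fraction of wrong columns.
- (ii) Reweighting removes all the wrong columns, at the price of a few correct ones.
- (iii) Completion restores the lost columns, or else finds a biclique with more edges.

REMARK 1. The set $H$ consists of *heavy* columns, which are few enough to discard. If many wrong columns are not heavy, a random column has a fair chance of being one of them. Its zeros are then rare in the pool but common in $I$, so reweighting shifts weight toward $I$. The analysis charges the improbability of the guess to the size of this shift.

**3.2 Optimality of the Algorithm.** Say that a trial *succeeds for $(I,J)$* if its first output has more than $|I||J|$ edges, or its second output is $(\Gamma(J),J)$. In either case some output has at least $|I||J|$ edges. If $(I,J)$ is a maximum edge biclique, success means that the second output is $(I,J)$.

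**THEOREM 3.1.** *Let $0<\alpha,\beta\le1$. Let $(I,J)$ be $\gamma$-stable, with $I\subseteq R$, $|I|\ge\alpha|R|$ and $|J|\ge\beta\Delta_U$. A trial with seed size*
$$k(\beta)=1+\lceil\log_\lambda(2\cdot8^{s_0}/\beta)\rceil$$
*succeeds for $(I,J)$ with probability at least $\frac14\,\alpha^{\log_\lambda(1/\beta)+c_\gamma}$.*

*Proof.* We treat the phases in order.

**LEMMA 3.1.** *With probability at least $\alpha^k/2$, line 3 gives $J\subseteq C$ and $|C\setminus J|\le8^{-s_0}c$.*

*Proof.* With probability at least $\alpha^k$, all $k$ draws lie in $I$. Condition on this event, so that $J\subseteq C$. Let $p_j$ be the fraction of $I$ adjacent to column $j$. Then $\sum_jp_j\le\Delta_U$, and $p_j\le\gamma$ for $j\notin J$. Hence

$$\mathbb E|C\setminus J|=\sum_{j\notin J}p_j^k\le\gamma^{k-1}\Delta_U\le\tfrac12\,8^{-s_0}|J|.$$

Markov's inequality and $|J|\le c$ finish the proof. ■

**LEMMA 3.2.** *Throughout the reweighting phase, $|C|\ge(1-\delta)c$.*

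*Proof.* After line 7, the zeros of the submatrix $R\times C$ have total weight at most $8^{-s}c\,w(R)$. Each column of $H$ accounts for more than $4^{-s}w(R)$, so $|H|\le2^{-s}c$. Line 12 runs at most once for each $s\ge s_0$. It therefore removes at most $2^{1-s_0}c\le\delta c$ columns in all. ■

**LEMMA 3.3.** *Given the event of Lemma 3.1, the loop ends with $C\subseteq J$ with probability at least $\frac12\alpha^{6/(1-\gamma)}$.*

*Proof.* Write $B=C\setminus J$ for the current set of wrong columns, and consider the invariant

$$I\subseteq R,\qquad |B|\le8^{-s}c.\tag{1}$$

It holds initially. A row of $I$ has zeros in $C$ only at columns of $B$, so line 7 preserves (1). Call a round of the loop *correct* in the following two cases.

- $|B\setminus H|\le8^{-s-1}c$, and the round advances. This has probability $1-2^{-s}$.
- $|B\setminus H|>8^{-s-1}c$, and the round reweights with some $j\in B\setminus H$. This has probability at least $2^{-s}8^{-s-1}=2^{-4s-3}$.

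Correct rounds preserve (1). If all rounds are correct, the loop ends with $|B|<1$, as required.

To bound the probability of this, define

$$\Phi=\log\frac{w(R)}{|I|}-\frac1{|I|}\sum_{i\in I}\log w_i .$$

While $I\subseteq R$, the inequality of arithmetic and geometric means gives $\Phi\ge0$. Initially $\Phi\le\log(1/\alpha)$, and neither line 7 nor line 12 increases $\Phi$.

Consider a correct reweighting. Since $j\notin H$, the total weight grows by a factor of at most $1+2^{-s}$. So the first term of $\Phi$ grows by at most $2^{1-s}\le(1-\gamma)/4$. Since $j\notin J$, stability shows that at least $(1-\gamma)|I|$ rows of $I$ have their weight multiplied by $2^s$. Thus $\Phi$ falls by at least $(1-\gamma)(s-\frac14)$. In particular, a sequence of correct rounds has bounded length.

We claim that, from a state satisfying (1) with level $s$ and potential $\Phi$, all remaining rounds are correct with probability at least

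$$2^{-6\Phi/(1-\gamma)}\prod_{t\ge s}(1-2^{-t}).\tag{2}$$

Use induction on the largest possible number of remaining correct rounds. If the loop has ended, the claim holds because $\Phi\ge0$. A correct advance costs exactly the factor $1-2^{-s}$ that leaves the product. A correct reweighting costs a factor of at least $2^{-4s-3}$, while the fall in $\Phi$ multiplies (2) by at least $2^{6(s-1/4)}$. Since $4s+3\le6(s-\frac14)$ for $s\ge4$, the claim follows.

At the start of the loop, (2) is at least $\alpha^{6/(1-\gamma)}(1-2^{1-s_0})\ge\frac12\alpha^{6/(1-\gamma)}$. ■

Suppose the events of Lemmas 3.1 and 3.3 both occur. Then $C\subseteq J$ and $|C|\ge(1-\delta)|J|$, and so $I\subseteq I_1$. If $|I_1||C|>|I||J|$, the trial succeeds. Otherwise $|I|\ge(1-\delta)|I_1|$, and the columns separate:

- A column of $J$ has at most $|I_1\setminus I|\le\delta|I_1|$ zeros in $I_1$.
- Any other column has at least $(1-\gamma)|I|\ge4\delta(1-\delta)|I_1|>\delta|I_1|$ zeros in $I_1$.

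Hence $J_2=J$, and again the trial succeeds. The probability of success is at least $\frac14\alpha^{k+6/(1-\gamma)}$, and $k+6/(1-\gamma)\le\log_\lambda(1/\beta)+c_\gamma$. □

**3.3 Run-time.** The loop visits $O(\log n)$ levels. The expected number of reweightings at level $s$ is $2^{-s}/(1-2^{-s})$. A trial therefore takes $O(mn\log n)$ arithmetic operations in expectation, and the largest weight has $O(1)$ bits in expectation.

**THEOREM 3.2.** *Let $(I,J)$ be $\gamma$-stable with $|I|\ge\alpha m$ and $|J|\ge\beta n$. Run*
$$\big\lceil3\,\alpha^{-\log_\lambda(1/\beta)-c_\gamma}\big\rceil$$
*trials with $R=U$ and seed size $k(\beta)$. With probability at least $1/2$, some output has at least $|I||J|$ edges. If $(I,J)$ is a maximum edge biclique, then with probability at least $1/2$ it is itself an output.*

*Proof.* Theorem 3.1 applies because $\Delta_U\le n$. All trials fail with probability at most $e^{-3/4}<1/2$. □

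We have $\alpha^{-\log_\lambda(1/\beta)}=\beta^{-\log_\lambda(1/\alpha)}$, and we may always take $\alpha\ge1/m$ and $\beta\ge1/n$. So the time is polynomial when either fraction is constant.

Edge-maximality has a second use: a maximum edge biclique is at least as large as every star. This is the source of the constant $\frac14$.

**THEOREM 3.3.** *Fix $\gamma$. There is an algorithm with expected run-time*
$$O\big(d^{\frac14\log_\lambda d+c_\gamma+1}\,mn^2\log n\big)$$
*that, on any graph and with probability at least $1/2$, returns a biclique with at least as many edges as every $\gamma$-stable biclique. In particular, it solves the maximum edge biclique problem whenever some optimum is $\gamma$-stable.*

*Proof.* Let $T=d^{\frac14\log_\lambda d+c_\gamma}$. For each non-isolated column $j_0$ and each $1\le k\le k(1/d)$, run $\lceil3T\rceil$ trials with pool $R=\Gamma(\{j_0\})$ and seed size $k$. Return the largest of the outputs and the stars of $G$. Since $k(1/d)=O(\log 2d)$, the run-time is as stated.

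Let $(I,J)$ be a stable biclique with the most edges. If $|I||J|<\max(\Delta_U,\Delta_V)$, a star suffices. Otherwise put $\alpha=|I|/\Delta_V$ and $\beta=|J|/\Delta_U$. Both lie in $(0,1]$, and

$$\alpha\beta\ge\frac{\max(\Delta_U,\Delta_V)}{\Delta_U\Delta_V}=\frac1d .$$

Hence $\alpha,\beta\ge1/d$ and $\log(1/\alpha)\log(1/\beta)\le\frac14\log^2d$. Take $j_0\in J$ and $k=k(\beta)$. The pool contains $I$ and has at most $\Delta_V$ rows. By Theorem 3.1, each trial for this pair $(j_0,k)$ succeeds with probability at least $1/(4T)$. □

**COROLLARY 3.1.** *Any graph has at most $4\alpha^{-\log_\lambda(1/\beta)-c_\gamma}$ maximum edge bicliques that are $\gamma$-stable and satisfy $|I|\ge\alpha m$, $|J|\ge\beta n$. It has $O(n\,d^{\frac14\log_\lambda d+c_\gamma+1})$ $\gamma$-stable maximum edge bicliques in all.*

*Proof.* For the first claim, each such biclique is the second output of a trial with the probability given in Theorem 3.1, and these events are disjoint. For the second, each is the second output with probability at least $1/(4T)$ for one of the $O(n\log 2d)$ pairs $(j_0,k)$ above. □

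## 4 Hard Instances.

**4.1 The Number of Optima.** We use a subgraph of the classical orthogonality graph. Let $q$ be a prime power and let $a,b\ge1$. The graph $G(a,b)$ has

- rows $(u,x)$, with $u\in\mathbb F_q^b\setminus\{0\}$ and $x\in\mathbb F_q^a$;
- columns $(v,y)$, with $v\in\mathbb F_q^a\setminus\{0\}$ and $y\in\mathbb F_q^b$;
- an edge whenever $x\cdot v=u\cdot y$.

For a $b\times a$ matrix $Z$ over $\mathbb F_q$, let $J_Z=\{(v,Zv):v\ne0\}$. The next lemma allows arbitrary additional rows, which will later carry a formula.

**LEMMA 4.1.** *Replace each row of $G(a,b)$ by $\mu$ copies, and add $M$ extra rows with arbitrary neighbourhoods. Assume $\mu\ge\max(1,3M)$ and $Mq^a\le\mu(q^b-1)$. Let $e(Z)$ be the number of extra rows adjacent to all of $J_Z$. Then the maximum edge bicliques are exactly the pairs $(\Gamma(J_Z),J_Z)$ for which $e(Z)$ is largest, and they are all $1/q$-stable.*

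*Proof.* An ordinary row $(u,x)$ is adjacent to all of $J_Z$ exactly when $x=Z^{\mathsf T}u$. So $(\Gamma(J_Z),J_Z)$ has $A_0+e(Z)(q^a-1)$ edges, where $A_0=\mu(q^b-1)(q^a-1)$.

Let $(I,J)$ be any biclique, and let $L$ be the span of the labels of its ordinary rows. Let $r$ be the rank of the projection $(u,x)\mapsto u$ on $L$, and let $t$ be the dimension of its kernel. Then

$$|I|\le\mu(q^{r+t}-q^t)+M\le q^t\big(\mu(q^r-1)+M\big).$$

The set $J$ lies in the annihilator of $L$ under the nondegenerate pairing $x\cdot v-u\cdot y$. The annihilator has $q^{a+b-r-t}$ elements, of which $q^{b-r}$ have $v=0$. Hence $|J|\le q^{b-r}(q^{a-t}-1)$.

If $r<b$, then $(\mu-M)q^{b-r}\ge\frac43\mu$, and so

$$|I||J|\le\big(\mu q^b-(\mu-M)q^{b-r}\big)(q^a-1)<A_0 .$$

If $r=b$, and either $t\ge1$ or $|J|<q^a-1$, then $q^t|J|\le q^a-2$, and so

$$|I||J|\le A_0-\mu(q^b-1)+M(q^a-2)<A_0 .$$

A maximum edge biclique therefore has $r=b$, $t=0$ and $|J|=q^a-1$. Then $L=\{(u,Z^{\mathsf T}u)\}$ for some $Z$, which forces $J=J_Z$. This proves the first claim.

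For stability, take a column $(v,y)$ with $y\ne Zv$. It is adjacent to $(u,Z^{\mathsf T}u)$ only when $u\cdot(y-Zv)=0$. So it has at most $\mu(q^{b-1}-1)+e(Z)$ neighbours in $\Gamma(J_Z)$. Since $e(Z)\le\mu$, this is at most $\frac1q\big(\mu(q^b-1)+e(Z)\big)$. ■

**THEOREM 4.1.** *Let $\gamma=1/q$ for a prime power $q$, and let $\alpha=\gamma^a$, $\beta=\gamma^b$ for integers $a,b\ge1$. Some graph has exactly $\alpha^{-\log_\lambda(1/\beta)}$ maximum edge bicliques, all $\gamma$-stable, with $|I|=\alpha m$ and $|J|=\beta n$. For infinitely many $n$, some $n\times n$ graph has at least $n^{\frac14\log_\lambda n}$ maximum edge bicliques, all $\gamma$-stable.*

*Proof.* Apply Lemma 4.1 with $\mu=1$ and $M=0$. There are $q^{ab}$ matrices $Z$, and each gives row fraction $q^{-a}$ and column fraction $q^{-b}$. For $a=b$ we have $m=n<q^{2a}$, so $q^{a^2}\ge n^{\frac14\log_qn}$. □

REMARK 2. Theorem 4.1 is unconditional. It bounds from below the run-time of any algorithm whose output list contains each stable optimum with constant probability.

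REMARK 3. Corollary 3.1 needs both stability and maximality. The complement of a perfect matching on $2k+2k$ vertices has $\binom{2k}{k}$ maximum edge bicliques with $\alpha=\beta=1/2$. On the other hand, double the number of columns of $G(a,b)$ by adding all-ones columns. The result has at least $q^{ab}$ stable bicliques with row fraction $q^{-a}$ and column fraction above $1/2$, and $b$ is arbitrary.

**4.2 Finding One Optimum.** From now on $\nu=m+n$.

**THEOREM 4.2.** *Let $q$ be a prime power and let $0<\varepsilon<1/4$. Consider the problem of finding a maximum edge biclique in a graph all of whose maximum edge bicliques are $1/q$-stable.*

*(a) If it can be solved in time $O(\nu^{(1/4-\varepsilon)\log_q\nu})$, then MAX-SAT with $N$ variables and $2^{o(\sqrt N)}$ clauses of any width can be solved in time $2^{(1-4\varepsilon+o(1))N}$. The second algorithm is randomized if the first is.*

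*(b) Under Almost-ETH, it has no deterministic algorithm with run-time $\nu^{O((\log\nu)^{1-\varepsilon})}$.*

*Proof.* Let $D$ be least with $D\lfloor D\log q\rfloor\ge N$, so that $D^2\log q=(1+o(1))N$. Split the variables into $D$ blocks of size at most $\lfloor D\log q\rfloor$. For each block $t$, fix a surjection $\phi_t$ from $\mathbb F_q^D$ onto its truth assignments. A $D\times D$ matrix $Z$ encodes the assignment that gives block $t$ the values $\phi_t(Z\mathbf e_t)$, where $\mathbf e_t$ is a unit vector. Every assignment is encoded by some $Z$.

Replace each clause $\ell_1\vee\dots\vee\ell_w$ by the $w$ terms

$$\neg\ell_1\wedge\dots\wedge\neg\ell_{i-1}\wedge\ell_i,\qquad 1\le i\le w.$$

Exactly one of them holds if the clause is satisfied, and none holds otherwise. There are $M=2^{o(\sqrt N)}$ terms in all.

For each term, add an extra row to $G(D,D)$. Make it adjacent to every column except those $(\mathbf e_t,y)$ for which $\phi_t(y)$ falsifies a literal of the term. Then $e(Z)$ is the number of clauses satisfied by the assignment that $Z$ encodes.

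With $\mu=3M$, Lemma 4.1 applies. All maximum edge bicliques are $1/q$-stable, and each reveals an optimal assignment. The graph is built in time $2^{O(\sqrt N)}$ and has $\nu\le5Mq^{2D}=q^{(2+o(1))D}$ vertices. The time in (a) is therefore at most

$$q^{(1-4\varepsilon+o(1))D^2}=2^{(1-4\varepsilon+o(1))N}.$$

An algorithm as in (b) would decide 3SAT in time $2^{O(N^{1-\varepsilon/2})}$. □

We know of no algorithm for MAX-SAT with the run-time in (a).

**4.3 Approximation.** Theorem 3.3 matches the largest stable biclique on every graph. Relaxing this guarantee to an approximation does not restore polynomial time.

**THEOREM 4.3.** *Fix $\gamma,\varepsilon\in(0,1)$ and assume Almost-ETH. Given a graph and a number $A$, no deterministic polynomial-time algorithm distinguishes these two cases:*

- *some $\gamma$-stable biclique has at least $A$ edges;*
- *every biclique has at most $A/2^{(\log\nu)^{1-\varepsilon}}$ edges.*

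*Proof.* We use the following consequence of Almost-ETH and Dinur's PCP theorem [6], given in [8, §2.2]. Consider 3CNF formulas on $N$ variables, each variable occurring in a bounded number of clauses. For no $\eta>0$ can satisfiable formulas be told apart, in time $O(2^{N^{1-\eta}})$, from those in which every assignment violates a fixed positive fraction of the clauses. In the latter case, greedy selection shows that every assignment violates at least $\theta N$ variable-disjoint clauses, for a constant $\theta>0$.

*Construction.* Let $\eta=\min(\varepsilon/3,1/8)$, $K=\lceil N^\eta\rceil$, $p=1/K$ and $\ell=\lceil2pN\rceil$. A *view* is a partial assignment $\sigma$ to at most $\ell$ variables that falsifies no clause. Two views are *compatible* if they give no variable opposite values.

Let $h=\lceil\sqrt N\rceil$, and let $Q\in(N,2N]$ be prime. Place the variables in an $h\times h$ array, padded with zeros. For a 0/1 array $f$, let $\hat f(z)$ be the vector of $h$ polynomials over $\mathbb F_Q$, of degree less than $h$, that equals the $z$-th line of $f$ for $z=1,\dots,h$. For a view $\tau$, let $\tau_0$ and $\tau_1$ be the indicator arrays of the variables it sets to 0 and to 1. Define

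$$F_\tau(z,\xi)=\hat\tau_0(z)\cdot\xi+\hat\tau_1(z)\cdot(\mathbf 1-\xi).$$

The graph is as follows.

- Rows are triples $(\sigma,z,\xi)$, with $\sigma$ a view, $z\in\mathbb F_Q$ and $\xi\in\mathbb F_Q^h$. Each is taken in $K^{\ell-|\sigma|}$ copies.
- Columns are pairs $(\tau,\Psi)$, with $\tau$ a view and $\Psi$ a polynomial of degree at most $2h-2$ satisfying $\sum_{z=1}^h\Psi(z)=0$. Each is taken in $K^{\ell-|\tau|}$ copies.
- They are adjacent when $\sigma$ and $\tau$ are compatible and $\Psi(z)=F_\tau(z,\xi)$.

The size of the graph and the time to build it are $2^{O(N^{1-\eta}\log N)}$. Put $A=\frac14K^{2\ell}(1+p)^{2N}$.

*Satisfiable formulas.* Let $f$ be a satisfying assignment, and put $\Psi_\tau(z)=F_\tau(z,\hat f(z))$. The sum $\sum_{z=1}^h\Psi_\tau(z)$ counts the variables on which $\tau$ disagrees with $f$. As $Q>N$, it vanishes exactly when $\tau\subseteq f$.

Let $I$ consist of all rows $(\sigma,z,\hat f(z))$ with $\sigma\subseteq f$, and $J$ of all columns $(\tau,\Psi_\tau)$ with $\tau\subseteq f$. This is a biclique. Every other column has $\Psi\ne\Psi_\tau$, so it is adjacent to at most a $2h/Q$ fraction of $I$. For large $N$ the biclique is thus $\gamma$-stable. Each side has at least

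$$K^\ell\sum_{t\le\ell}\binom Nt p^t\ge\tfrac12K^\ell(1+p)^N$$

vertices, by Markov's inequality for a binomial variable of mean at most $\ell/2$. Hence $|I||J|\ge A$.

*Formulas far from satisfiable.* Take any biclique $(I,J)$. For a variable $v$, let $S_v$ and $S'_v$ be the sets of values given to $v$ by the views in $I$ and in $J$. Call $v$ *settled* if both sets are nonempty. They are then the same singleton, by compatibility. So $(1+p|S_v|)(1+p|S'_v|)$ equals $(1+p)^2$ for settled $v$, and is at most $1+2p$ otherwise.

Extend the settled values to a full assignment, and choose at least $\theta N$ variable-disjoint clauses that it violates. Partition the variables into these clauses and singletons. The *row factor* of a part is the sum of $p^{|\sigma|}$ over partial assignments $\sigma$ of that part which take values in the sets $S_v$ and falsify no clause. Define the *column factor* in the same way from the sets $S'_v$. There are at most $Q^{3h}$ choices of $(z,\xi,\Psi)$. So $|I||J|$ is at most $Q^{3h}K^{2\ell}$ times the product of all the factors.

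A part with $w$ variables contributes at most $(1+p)^{2w}$. Each chosen clause loses a further factor of $1-p^3/8$ or better, for one of two reasons.

- If it has an unsettled variable, it loses the factor $1-p^2/(1+p)^2$.
- Otherwise its row factor omits the falsifying assignment, and it loses the factor $1-(p/(1+p))^w$ with $w\le3$.

Therefore

$$|I||J|\le4A\,Q^{3h}e^{-\theta p^3N/8}=A\,2^{-\Omega(N^{1-3\eta})},$$

since $1-3\eta>1/2$. For large $N$ this is at most $A/2^{(\log\nu)^{1-\varepsilon}}$, because $(1-\eta)(1-\varepsilon)<1-3\eta$. A polynomial-time distinguisher would thus solve the gap problem in time $2^{O(N^{1-\eta}\log N)}$, a contradiction. □

**4.4 RBS vs BSC.** Shaham, Yu and Li suggest alternating row seeds and column seeds to reach imbalanced bicliques. This does not replace the repair phase.

**PROPOSITION 4.1.** *Let $q$ be a prime power. There are arbitrarily large graphs with a unique maximum edge biclique, which is $1/q$-stable and holds half of the columns, such that BSC needs $\nu^{\Omega(\log\nu)}$ iterations to find it with constant probability. This holds for any seed sizes and with seeds from either side. RBS finds it in expected polynomial time.*

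*Proof.* Let $D\ge2$ and $t=q^D-1$. The rows are the set $I$ of nonzero vectors of $\mathbb F_q^D$, further rows $r_1,\dots,r_t$, and $t^2$ isolated rows. The columns are $J=\{1,\dots,t\}$ and a second copy of the nonzero vectors. Join $I$ to all of $J$, join $r_i$ to $J\setminus\{i\}$, and join $u\in I$ to a vector column $y$ when $u\cdot y=0$.

A biclique with a vector column has fewer than $t/2$ rows and at most $2t$ columns. A biclique with $s\ge1$ of the rows $r_i$ has at most $(t+s)(t-s)$ edges. So $(I,J)$, with $t^2$ edges, is the unique maximum. It is $1/q$-stable, since a vector column has $q^{D-1}-1$ neighbours in $I$.

A row seed yields $(I,J)$ only if it lies in $I$ and spans $\mathbb F_q^D$, which has probability at most $t^{-D}$. A column seed yields it only if the seed equals $J$, which has probability at most $1/\binom{2t}{t}$. As $\nu=\Theta(t^2)$, the lower bound follows. Theorem 3.2 with $\beta=1/2$ gives the upper bound. □

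## 5 Discussion, Conclusions and Future Work.

The stability property behind BSC does give a guarantee for the maximum edge biclique, and edge-maximality strengthens that guarantee in two ways. It allows a partial set of columns to be completed, which removes $n$ from the seed size. It also forces $\alpha\beta\ge1/d$ inside a neighbourhood, which gives the exponent $\frac14\log_\lambda d$. These are worst-case results. We have run no experiments, and $c_\gamma$ is not optimized.

The leading constant is shown to be sharp only when $\lambda$ is a prime power. For other $\lambda$, the lower bounds of Theorems 4.1 and 4.2 hold with $q$ the least prime power above $\lambda$, because $1/q$-stability implies $\gamma$-stability. The constant in the exponent of the count then lies between $1/(4\log q)$ and $1/(4\log\lambda)$. We do not know its value, or even whether it is unbounded as $\gamma\to1$. It also remains open whether the bound of Theorem 3.3 can be attained deterministically.
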